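\documentclass[twocolumn]{autart}

\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\rr}{\mathbb{R}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\begin{frontmatter}

\title{A short proof of uniform observability for position and velocity bias estimation from range measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This note gives a short proof of Lemma 4.2 in \cite{HamSam2017}, according to which a persistent excitation condition ensures uniform observability of the Linear Time-Varying (LTV) system used to estimate a position from ranges and a biased velocity. The measured velocity is assumed bounded, with a bounded and uniformly continuous derivative. The Arzel\`a--Ascoli theorem reduces the problem to a system whose output vanishes identically, and one scalar identity then settles it. An example shows that the uniform continuity assumption cannot be omitted.
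\end{abstract}

\end{frontmatter}

\section{Introduction}
This note has two parts. Section \ref{recalls} recalls the definition of uniform observability and shows that, when this property fails, some limit of time-translates of the system has a nonzero solution with zero output. Section \ref{main} rules out such a solution for the range measurement system of Hamel and Samson, and thereby proves Lemma 4.2 in \cite{HamSam2017}. It ends with the case of an unbiased velocity and with an example concerning the regularity assumption.

The original proof of this lemma rested on an incorrect observability criterion and was replaced by Hamel, Hua and Samson in \cite{HHS2020}. Their proof invokes a result of Morin, Eudes and Scandaroli \cite{Morin2017} to pass from the output to its derivatives. It then computes the transition matrix and shows, by five successive estimates on a long time window, that every block of a unit vector is small. More recently, Berkane \cite[Proposition 25]{Berkane2026} has obtained a necessary and sufficient excitation condition for integrator chains with range measurements. He combines two general theorems, a reduction of cascades and a criterion for constant state matrices with real eigenvalues (Theorems 20 and 11 of that paper).

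The proof given here uses none of these criteria, no expression of the transition matrix, and no bound on the body position. Studying uniform observability through limiting systems is a classical idea, due to Artstein \cite{Artstein1982}, and the part of it that we need is proved below. The use of the second derivative of the output, whose growth in time reveals the bias, comes from \cite{HHS2020}. The simplification consists in letting the window length tend to infinity {\em before} this derivative is examined. The estimates then give way to an exact identity on a half-line.

\section{Uniform observability and limits of a LTV system} \label{recalls}
A known input has no effect on observability, so it suffices to consider
\begin{equation} \label{ltv}
\dot X=A(t)X,\qquad Y=CX,\qquad t\geq 0,
\end{equation}
with $A$ continuous and $C$ constant. The transition matrix of $A$ is denoted by $\Phi(s,t)$.

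\begin{definition}[uniform observability]
System \eqref{ltv} is called {\em uniformly observable} when, for some $T>0$ and $\nu>0$, the inequality
\begin{equation} \label{gramian}
\frac1T\int_t^{t+T}|C\Phi(s,t)x|^2ds\geq\nu
\end{equation}
holds for all $t\geq0$ and all unit vectors $x$.
\end{definition}

Equivalently, the observability Gramian is bounded below by $\nu I_d$ on every window of length $T$.

In what follows, convergence of functions on $[0,+\infty)$ means uniform convergence on every compact interval. By the Arzel\`a--Ascoli theorem, a sequence of functions that is uniformly bounded and equicontinuous on every compact interval has a subsequence converging in this sense.

\begin{proposition} \label{limit}
{\bf (limiting system, after \cite{Artstein1982})}\\
Let $A$ be bounded and uniformly continuous, and suppose that \eqref{ltv} is not uniformly observable. Then there are times $t_k\geq0$ such that $A(t_k+\cdot)$ converges to some $A_*$, and a function $X$ such that, on $[0,+\infty)$,
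\begin{equation} \label{zero}
\dot X=A_*(s)X,\qquad CX\equiv0,\qquad |X(0)|=1.
\end{equation}
\end{proposition}
{\bf Proof}\\
For each integer $k\geq1$, inequality \eqref{gramian} with $T=k$ and $\nu=1/k^2$ fails at some time $t_k$. Thus $\dot X_k=A(t_k+s)X_k$ has a solution with
\[
|X_k(0)|=1,\qquad \int_0^k|CX_k(s)|^2ds<\frac1k .
\]
If $L$ bounds the norm of $A$, then $|X_k(s)|\leq e^{Ls}$ and $|\dot X_k(s)|\leq Le^{Ls}$. The Arzel\`a--Ascoli theorem therefore gives a subsequence along which $(A(t_k+\cdot),X_k)$ converges to a continuous pair $(A_*,X)$, with $|X(0)|=1$. The derivatives $\dot X_k$ then converge to $A_*X$, so that $\dot X=A_*X$. Finally, for every $T>0$,
\[
\int_0^T|CX(s)|^2ds=\lim_k\int_0^T|CX_k(s)|^2ds=0,
\]
whence $CX\equiv0$. \hfill$\Box$

\section{A short proof of Lemma 4.2 in \cite{HamSam2017}} \label{main}
The position $x_{pos}\in\rr^n$ of a body satisfies $\dot x_{pos}=u(t)+a$, where $u$ is the measured velocity and $a$ is an unknown constant bias. The ranges to $l$ known source points $z_1,\ldots,z_l$ provide the quantities $y_i:=0.5|x_{pos}-z_i|^2$. Fix real weights $\alpha_i$ whose sum is one, and set
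\[
\bar z:=\sum_{i=1}^l\alpha_iz_i,\qquad y_0:=0.5|x_{pos}|^2-\bar z^{\top}x_{pos}.
\]
Let $G$ be the $l\times n$ matrix with rows $(\bar z-z_i)^{\top}$, which is written $D(\alpha)Z^{\top}$ in \cite{HHS2020,HamSam2017}. These papers use the state with blocks
\[
(X_1,\ldots,X_5)=(x_{pos},\,a,\,y_0,\,a^{\top}x_{pos},\,|a|^2)
\]
and the outputs $y_0$ and $y_i-y_0-0.5|z_i|^2$, $i=1,\ldots,l$. Once the known additive input is removed, their LTV system reads
\begin{equation} \label{range}
\left\{\begin{array}{l}
\dot X_1=X_2,\qquad \dot X_2=0,\\
\dot X_3=u^{\top}X_1-\bar z^{\top}X_2+X_4,\\
\dot X_4=u^{\top}X_2+X_5,\qquad \dot X_5=0,\\
Y=(X_3,\,GX_1).
\end{array}\right.
\end{equation}
It is considered on the whole of $\rr^{2n+3}$, with no relation imposed between the blocks.

\begin{theorem} \label{thm}
{\bf (Lemma 4.2 in \cite{HamSam2017})}\\
Let $u$ and $\dot u$ be bounded on $[0,+\infty)$, and let $\dot u$ be uniformly continuous (as is the case when $\ddot u$ is bounded). Suppose that the persistent excitation condition
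\begin{equation} \label{pe}
\forall t\geq0:\ G^{\top}G+\frac1\delta\int_t^{t+\delta}\dot u(s)\dot u^{\top}(s)ds\geq\mu I_d
\end{equation}
holds for some $\delta>0$ and $\mu>0$. Then System \eqref{range} is uniformly observable.
\end{theorem}
{\bf Proof}\\
Suppose that it is not. Since $u$ is bounded and Lipschitz, Proposition \ref{limit} applies. It provides a limit $v$ of translates $u(t_k+\cdot)$ such that \eqref{range}, with $v$ in place of $u$, has a nonzero solution $X$ with $Y\equiv0$. By the Arzel\`a--Ascoli theorem we may assume that $\dot u(t_k+\cdot)$ converges too, so that $v$ is continuously differentiable and this limit is $\dot v$. Hence $v$ and $\dot v$ are bounded, and \eqref{pe} holds with $\dot v$ in place of $\dot u$. This has the following consequence for $w\in\rr^n$.

{\bf (P)} {\em If $Gw=0$ and $\dot v^{\top}(s)w$ has a finite limit as $s\to+\infty$, then $w=0$.}

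Indeed, the limit is zero because $v^{\top}w$ is bounded, and therefore
\[
\mu|w|^2\leq\frac1\delta\int_t^{t+\delta}\big(\dot v^{\top}(s)w\big)^2ds\longrightarrow0
\quad\mbox{as } t\to+\infty .
\]
Now write $x_i:=X_i(0)$, so that $X_1(s)=x_1+sx_2$. From $GX_1\equiv0$ we get $Gx_1=Gx_2=0$. Differentiating $X_3\equiv0$ twice gives, for all $s\geq0$,
\begin{equation} \label{identity}
\dot v^{\top}(s)(x_1+sx_2)+2v^{\top}(s)x_2+x_5=0.
\end{equation}
Dividing by $s$ shows that $\dot v^{\top}(s)x_2\to0$, so $x_2=0$ by (P). Identity \eqref{identity} then says that $\dot v^{\top}x_1$ is constant, so $x_1=0$, again by (P). With $X_1\equiv X_2\equiv0$, the equations \eqref{range} give $X_4=\dot X_3\equiv0$ and $X_5=\dot X_4\equiv0$. Thus $X\equiv0$, a contradiction. \hfill$\Box$

{\bf Unbiased velocity}: The case $a=0$, which is the subject of Lemma 4.1 in \cite{HamSam2017}, is immediate from Proposition \ref{limit}. The system is then
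\[
\dot X_1=0,\qquad \dot X_3=u^{\top}X_1,\qquad Y=(X_3,\,GX_1).
\]
Assume that $u$ is bounded and uniformly continuous, and that \eqref{pe} holds with $u$ in place of $\dot u$. Every limit $v$ of translates of $u$ inherits this condition. A solution of the limiting system with zero output satisfies $X_3\equiv0$, $Gx_1=0$ and $v^{\top}x_1\equiv0$, so it is zero. The system is therefore uniformly observable.

{\bf Remark on the assumptions}: Section 3 of \cite{HHS2020} lists bounds on $x_{pos}$, $u$ and $\dot u$ only. A bound on $\ddot u$ enters there through the standing assumption of Section 2 on the derivatives of $A$, since the output is differentiated twice (see also the restatement in \cite[Lemma 7]{Berkane2026}). This bound is explicit in the single-source version \cite[Lemma 4.2]{HamSam2016}. Theorem \ref{thm} weakens it to uniform continuity of $\dot u$, and drops the bound on $x_{pos}$.

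The statement would be false with the three listed bounds alone. To see this, take $n=2$, $l=1$ and $a=0$, so that $G=0$. Identify $\rr^2$ with $\mathbb{C}$, with $j^2=-1$, and set
\[
x_{pos}(t)=\tau^{-2}e^{j\tau^2},\qquad \tau:=t+\tau_0,\quad \tau_0\geq1.
\]
This function is bounded, and so are
\[
\begin{array}{l}
u(t)=(2j\tau^{-1}-2\tau^{-3})e^{j\tau^2},\\
\dot u(t)=(-4-6j\tau^{-2}+6\tau^{-4})e^{j\tau^2}.
\end{array}
\]
For $w=(\cos\theta,\sin\theta)^{\top}$ we have, uniformly in $\theta$,
\[
\big(\dot u^{\top}(t)w\big)^2=8+8\cos(2\tau^2-2\theta)+O(\tau^{-2}),
\]
and an integration by parts yields
\[
\Big|\int_\tau^{\tau+1}\cos(2r^2-2\theta)\,dr\Big|\leq\frac1{2\tau}.
\]
Hence \eqref{pe} holds with $\delta=\mu=1$ once $\tau_0$ is large enough. On the other hand, the solution of \eqref{range} equal to $(w,0,0,0,0)$ at time $t$ satisfies, for all $s\geq t$,
\[
|Y(s)|=\big|w^{\top}\big(x_{pos}(s)-x_{pos}(t)\big)\big|\leq2(t+\tau_0)^{-2}.
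\]
Whatever $T$ and $\nu$, inequality \eqref{gramian} thus fails for large $t$.

\end{document}
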